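# Founded (Auto)Epistemic Equilibrium Logic Is Decidable for Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Founded Autoepistemic Equilibrium Logic (FAEEL) is a semantics for epistemic logic programs that excludes self-supported world views and satisfies epistemic splitting. Its minimality test differs from that of Epistemic Equilibrium Logic (EEL) in one detail: it may use several copies of a belief set. We show that, once there is a second agent, decidability depends on how this detail is generalised. We extend propositional FAEEL with operators for knowledge and common knowledge, replace belief sets by finite S5 Kripke models, and test minimality on all their finite coverings. The extension is conservative and, on programs, satisfies foundedness and epistemic splitting. For any fixed number $n\ge2$ of agents, existence of a world view is 2ExpTime-complete for finite theories and ExpTime-complete for finite programs. If the test may use only $k$ copies of each world, for any fixed $k$, the problem is undecidable already for two-agent programs. The case $k=1$ is multi-agent EEL. For theories, the problem is also undecidable if the test may copy worlds freely but cannot copy the agents' information cells.

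**Keywords:** Answer Set Programming, Epistemic Logic Programs, Common Knowledge, Decidability

## 1 Introduction

*Epistemic logic programs* (Gelfond 1991) let a rule consult the stable models of the program that contains it: $\mathbf K a$ holds when $a$ belongs to all of them. A semantics has to say which sets of stable models, called *world views*, solve this circular definition. Gelfond's semantics (G91) accepts self-supported solutions, such as the world view $[\{a\}]$ of $a\leftarrow\mathbf Ka$, and much later work has tried to exclude them (see Fandinno et al. 2022). *Founded Autoepistemic Equilibrium Logic* (FAEEL; Cabalar et al. 2019) does so through a condition called *foundedness*. Fandinno (2019) showed that FAEEL is also modular, in the sense of *epistemic splitting* (Cabalar et al. 2021). For that purpose he isolated its minimality test as a separate logic, *Founded Epistemic Equilibrium Logic* (FEEL).

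These semantics describe a single reasoner. Most applications of epistemic logic involve several (Fagin et al. 1995), and self-support arises there just as naturally. Suppose that at least one of two depositors withdraws her money, and that each does so if she knows that the other does:

$$a\vee b\qquad\qquad a\leftarrow\mathbf K_1b\qquad\qquad b\leftarrow\mathbf K_2a\tag{1}$$

Consider the Kripke model with one world, in which both withdraw. Each withdrawal is explained only by knowledge of the other. Yet no atoms can be removed from this world without violating a rule, so the model is minimal in the sense of *Epistemic Equilibrium Logic* (EEL; Fariñas del Cerro et al. 2015). FEEL rejects such models by a small change. It may take two copies of the world, and remove $a$ from one and $b$ from the other. Then neither $\mathbf K_1b$ nor $\mathbf K_2a$ holds, and the rules are satisfied.

With one agent, it is clear what copying means. With two, one may also copy the agents' information cells and thereby unroll the cycles of a Kripke model. Our first contribution is a multi-agent FAEEL, with common knowledge, whose test allows any finite amount of unrolling. It is defined over finite Kripke models and a finite signature. It agrees with FAEEL on the original language and, on programs, satisfies foundedness and epistemic splitting. Its minimality test is the one obtained by asking that every true atom be derivable from the theory together with negative assumptions.

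The main contribution is that this logic is decidable. For any fixed number $n\ge 2$ of agents, existence of a world view is 2ExpTime-complete for finite theories and ExpTime-complete for finite programs.

The third contribution is that both direct generalisations of the existing definitions are undecidable. Two-agent EEL is undecidable for programs, and remains so with any fixed number of copies. The literal reading of FEEL, which copies worlds but not cells, is undecidable for two-agent theories. Thus the device introduced to exclude self-support is, when applied without a bound, also what makes reasoning possible.

Section 2 recalls the background and Section 3 defines the logic. Section 4 deals with foundedness and splitting, Section 5 with undecidability and Section 6 with decidability. Sections 7 and 8 discuss related work and conclude. Proofs omitted from the text are in the appendix.

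## 2 Background

We fix a finite set of atoms $\mathit{At}$. Formulas are built from atoms and $\bot$ with $\wedge,\vee,\to$ and $\mathbf K$. We write $\neg\varphi$ for $\varphi\to\bot$ and $\top$ for $\neg\bot$. A *theory* is a set of formulas.

### 2.1 Equilibrium logic, G91 and FAEEL

We use the three-valued presentation of the logic of here-and-there (Pearce 2006). In an *HT-interpretation* $\langle H,T\rangle$, with $H\subseteq T\subseteq\mathit{At}$, an atom has value 2 if it is in $H$, value 1 if it is in $T\setminus H$, and value 0 otherwise. The value of $\bot$ is 0, and $\wedge$ and $\vee$ are minimum and maximum. An implication has value 2 if its antecedent has at most the value of its consequent, and has the value of its consequent otherwise. Satisfaction means value 2. The interpretation is *total* if $H=T$. A set $T$ is a *stable model* of a $\mathbf K$-free theory $\Gamma$, written $T\in\mathrm{SM}[\Gamma]$, if $\langle T,T\rangle$ is the only model of $\Gamma$ with second component $T$.

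In a non-empty set $W$ of HT-interpretations, the value of $\mathbf K\varphi$ is the least value that $\varphi$ takes in $W$. Let all members of $W$ be total. The reduct $\Gamma^W$ replaces each maximal subformula $\mathbf K\varphi$ by $\top$ or $\bot$, according to its value. Then $W$ is:

- a *G91-world view* of $\Gamma$ if $W=\mathrm{SM}[\Gamma^W]$;
- a *FEEL-world view* if it is a model of $\Gamma$, and no other model has the same set of second components.

*EEL-world views* are defined like FEEL-world views, except that the other model may contain only one pair $\langle H,T\rangle$ for each $T$. The following result can serve as the definition of FAEEL.

**Theorem 1** (Fandinno 2019). *The FAEEL-world views of a theory are its G91-world views that are also FEEL-world views.*

### 2.2 Guarded fixpoint logic

*Guarded fixpoint logic* ($\mu$GF; Grädel and Walukiewicz 1999) uses a relational signature with equality. Quantifiers have the form $\exists\bar y(R\wedge\varphi)$ or $\forall\bar y(R\to\varphi)$, where the *guard* $R$ is an atom of the signature containing all free variables of $\varphi$. One may form least and greatest fixpoints $[\mathrm{LFP}\,Z\bar z.\,\varphi]$ and $[\mathrm{GFP}\,Z\bar z.\,\varphi]$, where $Z$ occurs only positively and never as a guard, and $\bar z$ lists the free first-order variables of $\varphi$. The *width* of a formula is the largest number of free variables in a subformula.

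**Theorem 2** (Bárány and Bojańczyk 2012). *Whether a $\mu$GF sentence has a finite model can be decided in 2ExpTime, and in ExpTime for sentences of bounded width.*

## 3 Founded Equilibrium Logic for Many Agents

Fix agents $1,\dots,n$. For each non-empty group $G$ of agents we add an operator $\mathbf C_G$ of common knowledge, and we write $\mathbf K_i$ for $\mathbf C_{\{i\}}$. The operator $\mathbf K$ keeps its role of querying the whole world view. Formulas and theories without $\mathbf K$ are called *local*. They may contain $\mathbf K_i$ and $\mathbf C_G$.

**Definition 1.** A *situation* $\mathcal M$ consists of a finite non-empty set of *worlds*, equivalence relations $\sim_1,\dots,\sim_n$ on it, and sets $H(s)\subseteq T(s)\subseteq\mathit{At}$ for each world $s$. Any two worlds must be connected by a path along these relations. The classes of $\sim_i$ are the *$i$-cells*, and $\sim_G$ is the equivalence relation generated by the $\sim_i$ with $i\in G$. A situation is *total* if $H=T$. A *belief view* is a non-empty set of situations, and it is *total* if all its members are.

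Worlds are named by natural numbers, and worlds of different members of a belief view are regarded as different. Total situations are ordinary S5 Kripke models. For $n=0$, a situation is a single HT-interpretation.

The value $\mathit{val}(s,\varphi)$ at a world of a belief view is defined as in Section 2.1, with

$$\mathit{val}(s,\mathbf C_G\varphi)=\min_{s'\sim_Gs}\mathit{val}(s',\varphi),\qquad\qquad\mathit{val}(s,\mathbf K\varphi)=\min_{s'}\mathit{val}(s',\varphi).$$

The second minimum is over all worlds of the belief view. We say that these worlds $s'$ are *in the range* of the operator at $s$. A belief view is a *model* of $\Gamma$ if all formulas of $\Gamma$ have value 2 everywhere. For local theories, this also makes sense for a single situation.

**Definition 2.** Let $\mathcal M$ be a total situation. A *covering* $f:\mathcal N\to\mathcal M$ is a map of worlds that preserves $T$ and sends each $i$-cell of $\mathcal N$ onto an $i$-cell of $\mathcal M$, for every $i$. We write $\mathcal N\preceq\mathcal M$ if there is one. For a total belief view $\mathbb W$, we write $\mathbb V\preceq\mathbb W$ if every member of $\mathbb V$ covers some member of $\mathbb W$ and every member of $\mathbb W$ is covered by some member of $\mathbb V$.

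A covering sends $\sim_G$-classes onto $\sim_G$-classes, so it is surjective. The *product* of two situations, with relations defined componentwise, is connected, and its projections send cells onto cells. An induction on formulas gives:

**Observation 1.** *Let $\mathbb V\preceq\mathbb W$ and let $f$ be a covering from a member of $\mathbb V$ to a member of $\mathbb W$. Then $\mathit{val}(u,\varphi)>0$ iff $\mathit{val}(f(u),\varphi)=2$. In particular, $f$ preserves all values if $\mathbb V$ is total.*

**Definition 3.** A total model $\mathcal M$ of a local theory $\Gamma$ is a *FEEL-model* if every model $\mathcal N\preceq\mathcal M$ of $\Gamma$ is total. It is an *EEL-model* if every model of $\Gamma$ that differs from $\mathcal M$ only in $H$ is total. The set of FEEL-models is denoted by $\mathrm{FM}[\Gamma]$.

For $n=1$, these are the FEEL- and EEL-world views written as situations, except that a situation may repeat a belief set. Coverings compose, so $\mathrm{FM}[\Gamma]$ is *closed under total coverings*: it contains every total situation that covers one of its members.

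We now follow Theorem 1, with FEEL-models in the role of stable models. The reduct $\Gamma^{\mathbb W}$ is defined as before and is a local theory.

**Definition 4.** A total belief view $\mathbb W$ is a *world view* of $\Gamma$ if

- **(W1)** $\mathbb W=\mathrm{FM}[\Gamma^{\mathbb W}]$, and
- **(W2)** every model $\mathbb V\preceq\mathbb W$ of $\Gamma$ is total.

Condition (W1) implies that $\mathbb W$ is a model of $\Gamma$. A local theory has the unique world view $\mathrm{FM}[\Gamma]$ if this set is non-empty, and has none otherwise. The definition is conservative:

**Proposition 1.** *Let $\Gamma$ contain no operator $\mathbf C_G$. Its world views are exactly the sets $\widehat W$, where $W$ is a FAEEL-world view of $\Gamma$ and $\widehat W$ is the set of total situations with $T(s)\in W$ for all $s$.*

The use of coverings can be justified in two independent ways. Let $\Delta_{\mathcal M}$ be the set of formulas $\neg\varphi$ such that $\varphi$ is local and false at every world of $\mathcal M$.

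**Theorem 3.** *For a total model $\mathcal M$ of a local theory $\Gamma$, the following are equivalent:*

1. *$\mathcal M$ is a FEEL-model of $\Gamma$.*
2. *Every total situation bisimilar to $\mathcal M$ is an EEL-model of $\Gamma$.*
3. *Every situation that satisfies $\Gamma\cup\Delta_{\mathcal M}$ satisfies $a\vee\neg a$ for all atoms $a$.*

Item 2 says that FEEL is the largest part of EEL that is invariant under bisimulation. Item 3 is the modal form of Pearce's (2006) description of stable models as completions by negated formulas. Once the negative assumptions are made, the truth of each atom must follow.

## 4 Foundedness and Epistemic Splitting for Many Agents

An *objective literal* $l$ is an atom, $\top$ or $\bot$, preceded by at most two negations. A *literal* has one of the forms $l$, $\Box l$, $\neg\Box l$ and $\neg\neg\Box l$, where $\Box$ is $\mathbf K$ or some $\mathbf C_G$. A *program* is a set of rules $a_1\vee\dots\vee a_p\leftarrow L_1\wedge\dots\wedge L_q$, with atoms in the head and literals in the body. Only literals of the forms $a$ and $\Box a$ can take the value 1.

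The next definition extends that of Cabalar et al. (2019).

**Definition 5.** Let $\Pi$ be a program and $\mathbb W$ a total belief view. An *unfounded set* is a set $\mathbb S$ of pairs $(s,X)$, where $s$ is a world of $\mathbb W$ and $\emptyset\ne X\subseteq T(s)$, with the following property. For each $(s,X)\in\mathbb S$ and each rule whose head meets $X$, one of these conditions holds:

- **(U1)** the body is false at $s$;
- **(U2)** some body literal is an atom of $X$;
- **(U3)** some head atom is in $T(s)\setminus X$;
- **(U4)** some body literal is $\Box a$, and $a\in X'$ for some $(s',X')\in\mathbb S$ with $s'$ in the range of $\Box$ at $s$.

We call $\mathbb W$ *founded* for $\Pi$ if the only unfounded set is the empty one.

**Theorem 4** (Foundedness). *A total model $\mathbb W$ of a program $\Pi$ satisfies (W2) iff it is founded for $\Pi$. In particular, a total model $\mathcal M$ of a local program is a FEEL-model iff $\{\mathcal M\}$ is founded.*

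**Example 1.** Let $\Pi_1$ consist of (1) and the rule $\mathit{run}\leftarrow a\wedge b$. If $a,b\in T(s)$, then $\{(s,\{a\}),(s,\{b\})\}$ is unfounded. So exactly one depositor withdraws at each world of a FEEL-model, and the rules then imply that the other does not know it. The situation with two worlds $\{a\}$ and $\{b\}$, indistinguishable for both agents, is a FEEL-model. The one-world situation $\{a,b,\mathit{run}\}$ is only an EEL-model. ∎

A set $U\subseteq\mathit{At}$ is an *epistemic splitting set* of $\Pi=\Pi_b\cup\Pi_t$ if all atoms of $\Pi_b$ are in $U$, and atoms of $U$ occur in $\Pi_t$ only under $\mathbf K$. The program $E(\mathbb W)$ results from $\Pi_t$ by replacing each $\mathbf Kl$ whose atom is in $U$ by its truth value in $\mathbb W$. Let $\overline U=\mathit{At}\setminus U$, and let $\mathcal M|_U$ and $\mathbb W|_U$ denote restriction to the signature $U$. For sets of situations over $U$ and $\overline U$, put

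$$\mathbb W_b\sqcup\mathbb W_t=\{\mathcal M\;:\;\mathcal M|_U\in\mathbb W_b\text{ and }\mathcal M|_{\overline U}\in\mathbb W_t\}.$$

For $n=0$, these are the notions of Cabalar et al. (2021).

**Theorem 5** (Epistemic splitting). *Let $U$ be an epistemic splitting set of a program $\Pi$. Then $\mathbb W$ is a world view of $\Pi$ iff $\mathbb W=\mathbb W_b\sqcup\mathbb W_t$ for a world view $\mathbb W_b$ of $\Pi_b$ over $U$ and a world view $\mathbb W_t$ of $E(\mathbb W_b)$ over $\overline U$.*

The proof uses two auxiliary results.

**Lemma 1.** *If $\mathbb V\preceq\mathbb W$ are both total, then they are founded for the same programs.*

**Lemma 2.** *A total belief view $\mathbb W$ is a founded model of $\Pi$ iff $\mathbb W|_U$ is a founded model of $\Pi_b$ and $\mathbb W|_{\overline U}$ is a founded model of $E(\mathbb W)$.*

*Proof of Theorem 5.* For any total $\mathbb W$, apply Lemma 2 to the local program $\Pi^{\mathbb W}$ and to singleton belief views. By Theorem 4,

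$$\mathrm{FM}[\Pi^{\mathbb W}]=\mathrm{FM}[\Pi_b^{\mathbb W}]\sqcup\mathrm{FM}[\Pi_t^{\mathbb W}].\tag{2}$$

If $\mathbb W$ is a world view, let $\mathbb W_b$ and $\mathbb W_t$ be the two sets on the right. If instead world views $\mathbb W_b$ and $\mathbb W_t$ are given, let $\mathbb W=\mathbb W_b\sqcup\mathbb W_t$. In both cases $\mathbb W=\mathbb W_b\sqcup\mathbb W_t$, and the two factors are non-empty and closed under total coverings.

Take $\mathcal M_b\in\mathbb W_b$ and $\mathcal M_t\in\mathbb W_t$, and give their product the valuation $T(s,u)=T(s)\cup T(u)$. Its two restrictions cover $\mathcal M_b$ and $\mathcal M_t$, so it belongs to $\mathbb W$. Hence $\mathbb W|_U\preceq\mathbb W_b$ and $\mathbb W|_{\overline U}\preceq\mathbb W_t$. By Observation 1,

$$\Pi_b^{\mathbb W}=\Pi_b^{\mathbb W_b},\qquad E(\mathbb W)=E(\mathbb W_b),\qquad\Pi_t^{\mathbb W}=E(\mathbb W_b)^{\mathbb W_t}.$$

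Together with (2), this shows in both cases that all three views satisfy (W1). By Lemmas 1 and 2 and Theorem 4, $\mathbb W$ satisfies (W2) iff both factors do. ∎

**Example 2** (Example 1 continued). Add the rule $\mathit{calm}\leftarrow\mathbf K\neg\mathit{run}$ to $\Pi_1$ and split with $U=\{a,b,\mathit{run}\}$. The top simplifies to $\mathit{calm}\leftarrow\top$. The unique world view consists of the FEEL-models of $\Pi_1$ with $\mathit{calm}$ added to every world. ∎

## 5 Bounding the Number of Copies

A covering has *degree* at most $k$ if every world has at most $k$ preimages. It has *cell degree* at most $k$ if every $i$-cell is the image of at most $k$ $i$-cells. Restricting the coverings in Definitions 2–4 in either way gives a variant of the logic. A local theory has a world view in a variant iff it has a minimal model in the sense of that variant.

Degree 1 gives EEL-models. Cell degree 1 allows any number of copies of each world, with the relations inherited from the originals. This is the literal reading of the definition of FEEL, and for $n=1$ it is no restriction.

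**Theorem 6.** *Fix $n\ge2$ and $k\ge1$. Existence of a world view is undecidable*

1. *for finite local programs, if coverings have degree at most $k$;*
2. *for finite local theories, if coverings have cell degree at most $k$.*

*In both cases $\mathbf K_1$ and $\mathbf K_2$ are the only operators needed.*

Classical conditions can be imposed by programs, as follows. Given a formula $\alpha$ whose operators are among the $\mathbf K_i$, take an atom $y_\psi$ for each subformula $\psi$, with $y_a=a$ for atoms. The program $P(\alpha)$ has the *choice rules* $y_\psi\leftarrow\neg\neg y_\psi$, the constraint $\bot\leftarrow\neg y_\alpha$, and constraints making each $y_\psi$ agree with its immediate subformulas. For instance, for $\mathbf K_i\psi$ these are

$$\bot\leftarrow y_{\mathbf K_i\psi}\wedge\neg\mathbf K_iy_\psi\qquad\text{and}\qquad\bot\leftarrow\neg y_{\mathbf K_i\psi}\wedge\mathbf K_iy_\psi.$$

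Up to the auxiliary atoms, the total models of $P(\alpha)$ are those of $\alpha$. A covering of such a model satisfies $P(\alpha)$ iff no $y_\psi$ takes the value 1.

*Proof of Theorem 6.* A *domino system* is a finite set of tiles with horizontal and vertical compatibility relations. The systems that tile a torus and those that do not tile $\mathbb N^2$ are recursively inseparable (Gurevich and Koryakov 1972). Fix a system.

*The grid.* Take an atom for each tile and three atoms $o,h,v$, called colours. For $d\in\{h,v\}$, write $sR_ds''$ if $s$ and $s''$ have colour $o$ and $s\sim_1s'\sim_2s''$ for some $s'$ of colour $d$. Let $\alpha$ say that:

- every 1-cell contains worlds of all three colours, and every 2-cell contains a world of colour $o$;
- every world has exactly one tile, which is the same throughout its 1-cell;
- tiles along $R_h$ are horizontally compatible, and tiles along $R_v$ are vertically compatible.

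Consider also the condition

$$\text{if }sR_hR_vp\text{ and }sR_vR_hq\text{, then }p\sim_1q.\tag{3}$$

A model of $\alpha$ satisfying (3) yields a tiling of $\mathbb N^2$. Indeed, all $o$-worlds in a 1-cell have the same successors, so $R_h$ and $R_v$ induce serial relations on 1-cells. Assign cells to the two axes by seriality. Then assign to $(x+1,y+1)$ a vertical successor of the cell at $(x+1,y)$. By (3), it is also a horizontal successor of the cell at $(x,y+1)$.

*The test.* Take a tree with a root of colour $o$ and $k+1$ branches, each with four further nodes. The edges of each branch are labelled by the agents $1,2,1,2$. The nodes of branch 0 have colours $v,o,h,o$, and those of branches $1,\dots,k$ have colours $h,o,v,o$. Take an atom $x_\nu$ for each node $\nu$, and add to $P(\alpha)$:

- $\bot\leftarrow\neg x_\nu$ and $x_\nu\leftarrow\neg c$, for each node $\nu$ of colour $c$;
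- $x_\nu\leftarrow\mathbf K_ix_\mu$ and $x_\mu\leftarrow\mathbf K_ix_\nu$, for each edge between $\nu$ and $\mu$ labelled $i$;
- for any two distinct leaves $\nu,\mu$, the rule $x_\nu\vee x_\mu$ in case 1, and the formula $\mathbf K_1x_\nu\vee\mathbf K_1x_\mu$ in case 2.

The total models are the total models of $P(\alpha)$ in which every $x_\nu$ is true everywhere. Let $\mathcal N$ cover such a model and satisfy $P(\alpha)$, and let $Z_\nu$ be the set of its worlds where $x_\nu$ has value 1. Then $\mathcal N$ satisfies the added formulas iff:

- (a) the worlds of $Z_\nu$ have the colour of $\nu$;
- (b) whenever $\nu$ and $\mu$ are joined by an edge labelled $i$, every world of $Z_\nu$ is $\sim_i$-related to a world of $Z_\mu$;
- (c) no world (case 1), or no 1-cell (case 2), meets the sets of two different leaves.

*A torus tiling gives a minimal model.* Let $\mathcal M$ have a world $(x,y,c)$ for each point $(x,y)$ of the torus and each colour $c$, carrying that colour and the tile of that point. Its 1-cells are the sets of worlds with the same point. Its 2-cells are the sets $\{(x,y,o),(x-1,y,h),(x,y-1,v)\}$. Other agents get the identity relation. Then $R_h$ and $R_v$ are the unit translations on $o$-worlds, and $\mathcal M$ expands to a total model.

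Suppose that a non-total model covers it. Some $Z_\nu$ is non-empty, so by (b) the set of the root contains a world, lying over some $(x,y,o)$. Following the branches by (b), we reach a world in the set of each leaf. By (a), these $k+1$ worlds all lie over $(x+1,y+1,o)$. By (c), the degree in case 1, or the cell degree in case 2, exceeds $k$. So $\mathcal M$ is minimal in the variant.

*A minimal model satisfies (3).* Suppose that a total model $\mathcal M$ has paths

$$s\sim_1s_1\sim_2s_2\sim_1s_3\sim_2p\qquad\text{and}\qquad s\sim_1s'_1\sim_2s'_2\sim_1s'_3\sim_2q$$

witnessing $sR_hR_vp$ and $sR_vR_hq$, with $p\not\sim_1q$. Form the product of $\mathcal M$ with the set $\{1,\dots,k\}$, on which $\sim_1$ is the identity and the other relations are universal. The projection onto $\mathcal M$ has degree and cell degree at most $k$.

Make each $Z_\nu$ a singleton. Place the root at $(s,1)$. Place branch $j\ge1$ at $(s_1,1),(s_2,j),(s_3,j),(p,j)$, and branch 0 at $(s'_1,1),(s'_2,1),(s'_3,1),(q,1)$. Conditions (a) and (b) hold. So does (c), because the leaves lie in distinct 1-cells. Hence $\mathcal M$ is not minimal.

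A decision procedure would therefore separate the two sets of domino systems. ∎

For $k=1$, the test is program (1) stretched along a path, and it contains a single disjunctive rule. It detects whether the two ends of the path are different worlds. Unrestricted coverings can always separate the ends, so this information is lost.

## 6 Decidability and Complexity

**Main Theorem.** *Fix $n\ge2$. Deciding whether a finite theory has a world view is 2ExpTime-complete. For finite programs, the problem is ExpTime-complete.*

The difficulty is that a world view is in general infinite, and each of its members is tested against infinitely many coverings. We first replace the coverings by a greatest fixpoint.

Let $\Phi$ consist of the atoms and the subformulas of a finite theory $\Gamma$. A *type* is a map $t:\Phi\to\{0,1,2\}$ that obeys the truth tables of $\bot,\wedge,\vee,\to$ and satisfies $t(\mathbf C_G\varphi)\le t(\varphi)$. Write $t\equiv_it'$ if $t$ and $t'$ agree on all $\mathbf C_G\varphi\in\Phi$ with $i\in G$.

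A *guess* $g$ assigns a value in $\{0,1,2\}$ to each $\mathbf K\varphi\in\Phi$. The *$g$-type* of a world lists the values that the formulas of $\Phi$ take there when each $\mathbf K\varphi$ is read as the constant $g(\mathbf K\varphi)$.

**Definition 6.** Let $\mathcal M$ be a total situation and $\Theta$ a set of types extending $g$. For worlds $s,s'$ and $t,t'\in\Theta$, put $(s,t)\sim_i(s',t')$ if $s\sim_is'$ and $t\equiv_it'$. A *$\Theta$-labelling* is a set $L$ of such pairs in which every $(s,t)\in L$ satisfies:

- **(L1)** $t(a)>0$ iff $a\in T(s)$, for each atom $a$;
- **(L2)** for each $i$ and $s'\sim_is$, there is $t'\equiv_it$ with $(s',t')\in L$;
- **(L3)** for each $\mathbf C_G\varphi\in\Phi$, a path in $L$ along relations $\sim_i$ with $i\in G$ leads from $(s,t)$ to some $(s',t')$ with $t'(\varphi)=t'(\mathbf C_G\varphi)$. The path may have length zero.

Unions of labellings are labellings, so there is a greatest one, $L_\Theta(\mathcal M)$.

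**Lemma 3.** *We have $(s,t)\in L_\Theta(\mathcal M)$ iff there is a covering $f:\mathcal N\to\mathcal M$ such that all $g$-types in $\mathcal N$ belong to $\Theta$, and some world in $f^{-1}(s)$ has $g$-type $t$.*

*Proof.* Given $f$, consider the pairs formed by $f(u)$ and the $g$-type of $u$. Worlds in the same $i$-cell have $\equiv_i$-related types. So (L2) holds because $f$ sends cells onto cells. For (L3), follow a path to a world at which the minimum defining $\mathbf C_G\varphi$ is attained. Condition (L1) is clear, so these pairs form a labelling.

Conversely, let the worlds of $\mathcal N$ be the pairs in the connected component of $(s,t)$ in $L_\Theta(\mathcal M)$. Give each atom $a$ the value $t'(a)$ at $(s',t')$. By (L1) and (L2), the first projection is a covering. An induction on formulas shows that $(s',t')$ has $g$-type $t'$. The only case that is not immediate is $\mathbf C_G\varphi$. The number $t'(\mathbf C_G\varphi)$ is constant on each $\sim_G$-class of $\mathcal N$. It is at most $t'(\varphi)$ throughout the class, with equality somewhere by (L3). So it is the required minimum. ∎

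In particular, if $L_\Theta(\mathcal M)$ is non-empty, then every world occurs in it.

Let $\Theta_g$ be the set of types extending $g$ that give value 2 to all formulas of $\Gamma$. Let $\Theta_g^+$ contain those that also satisfy $t(\varphi)\ge g(\mathbf K\varphi)$ for all $\mathbf K\varphi\in\Phi$. If $g$ has values in $\{0,2\}$, it determines a reduct $\Gamma^g$, and we put $\mathbb W_g=\mathrm{FM}[\Gamma^g]$. By Lemma 3 and Observation 1,

$$\mathcal M\in\mathbb W_g\iff\text{every world occurs in }L_{\Theta_g}(\mathcal M)\text{, and no type in it gives value 1 to an atom.}\tag{4}$$

In that case, each world is paired only with its own $g$-type.

Greatest labellings can be computed by deleting offending pairs. So, for a local theory, FEEL-models can be recognised in time polynomial in the size of $\mathcal M$ and in $3^{|\Phi|}$. The proof of Lemma 3 also shows that coverings of degree $3^{|\Phi|}$ suffice. There is no conflict with Theorem 6, where the degree does not grow with the theory.

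We shall ask two kinds of *queries*, where $\chi$ is a Boolean condition on the values of a type:

- $Q_g(\Theta,\chi)$: is there $\mathcal M\in\mathbb W_g$ such that some type occurring in $L_\Theta(\mathcal M)$ satisfies $\chi$?
- $Q_g^\emptyset(\Theta)$: is there $\mathcal M\in\mathbb W_g$ with $L_\Theta(\mathcal M)=\emptyset$?

**Proposition 2.** *If $\Theta$ is $\Theta_h$ or $\Theta_h^+$ for some guess $h$, each query reduces in polynomial time to finite satisfiability of a $\mu$GF sentence.*

For programs, unfounded sets give a cheaper procedure. The matching lower bounds use alternating Turing machines.

**Proposition 3.** *For fixed $n$, existence of a world view of a finite program is in ExpTime.*

**Proposition 4.** *For $n\ge2$, existence of a world view is 2ExpTime-hard for finite local theories and ExpTime-hard for finite programs.*

*Proof of the Main Theorem.* By Propositions 3 and 4, only the upper bound for theories remains.

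Call a guess $g$ *correct* for a belief view if each $g(\mathbf K\varphi)$ is the least value of $\varphi$ in the $g$-types of its worlds. By induction on formulas, this happens iff $g$ lists the actual values of the formulas $\mathbf K\varphi$. In that case the $g$-types list actual values too.

The belief views satisfying (W1) are therefore the non-empty sets $\mathbb W_g$ for which $g$ is correct, where $g$ has values in $\{0,2\}$. By (4), non-emptiness is the query $Q_g(\Theta_g,\text{true})$. Correctness means that, for each $\mathbf K\varphi\in\Phi$, we have $g(\mathbf K\varphi)=0$ iff $Q_g(\Theta_g,\,t(\varphi)=0)$ holds.

We claim that such a $\mathbb W_g$ violates (W2) iff there is a guess $h$ for which:

- (a) $Q_g^\emptyset(\Theta_h^+)$ fails;
- (b) $Q_g(\Theta_h^+,\,t(\varphi)=h(\mathbf K\varphi))$ holds for each $\mathbf K\varphi\in\Phi$;
- (c) $Q_g(\Theta_h^+,\,\text{some atom has value 1})$ holds.

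Suppose that $\mathbb V\preceq\mathbb W_g$ is a non-total model, and let $h$ be its correct guess. All its $h$-types are in $\Theta_h^+$, and Lemma 3 gives (a)–(c).

Conversely, given $h$, let $\mathbb V$ consist of all situations that cover a member of $\mathbb W_g$ and have all their $h$-types in $\Theta_h^+$. By Lemma 3, (a) gives $\mathbb V\preceq\mathbb W_g$ and (c) says that $\mathbb V$ is not total. By (b) and the definition of $\Theta_h^+$, the guess $h$ is correct for $\mathbb V$. Hence $\mathbb V$ is a model of $\Gamma$, which proves the claim.

Trying all $g$ and $h$ takes $2^{O(|\Phi|)}$ queries. By Proposition 2 and Theorem 2, each can be answered in doubly exponential time. ∎

The same procedure decides whether some, or every, world view of a finite theory satisfies a given formula $\psi$. It suffices to add $\mathbf K\psi$ and its subformulas to $\Phi$ and inspect $g(\mathbf K\psi)$.

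## 7 Related work

Table 1 collects the results. The coverings built in the proof of Theorem 4 have cell degree 1 when $n\ge1$. So bounding the cell degree does not change the world views of programs, which gives the remaining entry.

| Coverings allowed | Finite programs | Finite theories |
|---|---|---|
| degree at most $k$ (EEL for $k=1$) | undecidable | undecidable |
| cell degree at most $k$ | ExpTime-complete | undecidable |
| all | ExpTime-complete | 2ExpTime-complete |

*Table 1. Existence of a world view, for fixed $n\ge2$ and $k\ge1$.*

The closest work is that of Fandinno (2019), from which we take Theorem 1 and the contrast between FEEL and EEL. Program (1) is a two-agent form of an example used there and by Cabalar et al. (2019). Our proof of Theorem 5 does not pass through a splitting theorem for FEEL, because the splitting theorems that Fandinno states for FEEL and EEL fail as written:

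- The program $\{a\vee b,\;c\vee d\}$ has the FEEL-world view $[\{a,c\},\{b,d\}]$, which is not a composition of views over $\{a,b\}$ and $\{c,d\}$.
- The program $\{a\vee b,\;a\leftarrow\mathbf Kb,\;b\leftarrow\mathbf Ka\}$ has the EEL-world view $[\{a,b\}]$, and $c\vee d$ has the EEL-world view $[\{c\},\{d\}]$. Their composition is not an EEL-world view of the union, since $a$ can be removed from one belief set and $b$ from the other.

His theorem for FAEEL is not affected by these examples. For finite signatures, it is the case $n=0$ of Theorem 5.

Here-and-there logic over Kripke frames was studied by Balbiani and Diéguez (2018). On linear time, equilibrium models are decidable (Bozzelli and Pearce 2015). For description logics, Di Stefano and Šimkus (2024) proved that stable models are undecidable for general knowledge bases and decidable for terminologies. Di Stefano et al. (2025) proved undecidability of minimal model reasoning for $\mathcal{EL}$. Using minimality to close the squares of a grid, as we do in Theorem 6, is an idea found in that work. Here it applies to two equivalence relations that are not minimised, and it survives any fixed number of copies. Gottlob et al. (2021) obtain decidability for guarded existential rules by reading existential quantifiers as Skolem functions. Our procedure applies to all finite theories of the modal language, with no restriction on disjunction or on the nesting of operators.

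Quantifying over coverings is a form of bisimulation quantification (D'Agostino and Hollenberg 2000; French 2006), and Lemma 3 is a form of type elimination (Pratt 1979). Coding bit strings by tuples in guarded logic follows Grädel (1999). The 2ExpTime lower bound combines saturation (Eiter and Gottlob 1995) with the translation of Friedman (1978), and resembles the lower bound for conservative extensions of Ghilardi et al. (2006).

Multi-agent versions of autoepistemic reasoning have been studied through *only knowing*, including its combination with common knowledge (Cramer et al. 2023). Those logics are built on classical models and limit what each agent knows. We minimise atoms, and only $\mathbf K$ is autoepistemic. We know of no earlier multi-agent semantics for epistemic logic programs that has been shown to be founded, modular and decidable.

## 8 Conclusions

FAEEL extends to several agents with common knowledge, over finite Kripke models, while keeping foundedness and epistemic splitting for programs. For a fixed number $n\ge2$ of agents, existence of a world view is 2ExpTime-complete for finite theories and ExpTime-complete for finite programs. The minimality test is the one given by derivability and by invariance under bisimulation. A fixed bound on the copies of worlds leads to undecidability for programs, and a fixed bound on the copies of cells does so for theories. The choice between FEEL and EEL, made originally to avoid self-support, thus has a second and computational justification.

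We have not determined the exact complexity for $n=1$, where only our upper bounds apply. World views containing infinite Kripke models, and rules with variables, are also left open.

## Appendix A Proofs of Results

*Proof of Proposition 1.* A theory without modal operators is evaluated world by world. Its FEEL-models are therefore the total situations all of whose worlds carry stable models. Hence the belief views satisfying (W1) are the sets $\widehat W$ with $W$ a G91-world view.

If $\mathbb V\preceq\widehat W$ is a non-total model, the pairs $\langle H(u),T(u)\rangle$ occurring in it show that $W$ is not a FEEL-world view. Conversely, let $W'\ne W$ be a model whose set of second components is $W$. In each member of $\widehat W$, replace every world $s$ by the pairs $(s,H)$ with $\langle H,T(s)\rangle\in W'$, related as their first components are. The connected components form a non-total model $\mathbb V\preceq\widehat W$. Now apply Theorem 1. ∎

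*Proof of Theorem 3.* Let $\mathcal N^t$ be $\mathcal N$ with $H$ replaced by $T$. By Observation 1, $\mathcal N$ satisfies $\Delta_{\mathcal M}$ iff $\mathcal N^t$ does. A situation satisfies all formulas $a\vee\neg a$ iff it is total.

(3 ⇒ 2) A total situation bisimilar to $\mathcal M$ satisfies $\Gamma\cup\Delta_{\mathcal M}$. Any situation differing from it only in $H$ satisfies $\Delta_{\mathcal M}$, and so is total if it satisfies $\Gamma$.

(2 ⇒ 1) If $\mathcal N\preceq\mathcal M$ is a non-total model, then $\mathcal N^t$ is bisimilar to $\mathcal M$ and is not an EEL-model.

(1 ⇒ 3) Suppose that $\mathcal N$ is a non-total model of $\Gamma\cup\Delta_{\mathcal M}$. Let $Z$ be the set of pairs $(u,s)$ of worlds of $\mathcal N^t$ and $\mathcal M$ that satisfy the same local formulas. Every $u$ occurs in $Z$. Otherwise, choose for each $s$ a formula true at $u$ and false at $s$. Their conjunction is true at $u$ and has its negation in $\Delta_{\mathcal M}$, a contradiction.

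Since both situations are finite, $Z$ is a bisimulation (Hennessy and Milner 1985). Define relations on $Z$ componentwise, and take $H$ and $T$ from $\mathcal N$. Both projections send cells onto cells, and the first preserves all values. A connected component of $Z$ containing a world with $H\ne T$ is thus a non-total model of $\Gamma$ that covers $\mathcal M$. ∎

*Proof of Theorem 4.* Let $\mathbb V\preceq\mathbb W$ be a non-total model. For each member of $\mathbb V$, fix a covering $f$ onto a member of $\mathbb W$. Let $\mathbb S$ consist of the pairs $(f(u),T(u)\setminus H(u))$ with $H(u)\ne T(u)$.

Take such a pair and a rule for which (U1)–(U3) fail. At $u$, the head has value at most 1, so the body does too. By Observation 1 the body has positive value, so some body literal has value 1. Since (U2) fails, this literal has the form $\Box a$. Then $a$ has value 1 at a world in the range of $\Box$ at $u$, which gives (U4). So $\mathbb S$ is a non-empty unfounded set.

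Conversely, let $\mathbb S$ be a non-empty unfounded set. In each member of $\mathbb W$, replace every world $s$ by the pairs $(s,X)$ with $X=\emptyset$ or $(s,X)\in\mathbb S$. Relate pairs as their first components are related, and put $T(s,X)=T(s)$ and $H(s,X)=T(s)\setminus X$. The connected components form a non-total belief view $\mathbb V\preceq\mathbb W$.

By Observation 1, a rule can fail at $(s,X)$ only if its body has value 2 and its head has value 1. Then the head meets $X$ and (U1)–(U3) fail, so (U4) holds for some $\Box a$ and $(s',X')$. The world $(s',X')$ is in the range of $\Box$ at $(s,X)$ and gives $a$ the value 1. This contradicts the value of the body. So $\mathbb V$ is a model of $\Pi$. ∎

*Proof of Lemma 1.* By Observation 1, coverings between members of $\mathbb V$ and $\mathbb W$ preserve (U1)–(U3). Given an unfounded set in $\mathbb V$, fix a covering for each member and take the image. Given an unfounded set $\mathbb S$ in $\mathbb W$, take all pairs $(u,X)$ such that $(f(u),X)\in\mathbb S$ for some covering $f$. In the second direction, (U4) is preserved because coverings send $\sim_G$-classes onto $\sim_G$-classes and every world of $\mathbb W$ has a preimage. Both constructions preserve non-emptiness. ∎

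*Proof of Lemma 2.* It is clear that $\mathbb W$ is a model of $\Pi$ iff the two restrictions are models of the two programs.

Let $\mathbb S$ be a non-empty unfounded set for $\Pi$. If some of its sets $X$ meet $U$, the corresponding pairs $(s,X\cap U)$ form an unfounded set for $\Pi_b$, whose rules mention only $U$. Otherwise, (U4) never applies to an atom of $U$, and $\mathbb S$ is unfounded for $E(\mathbb W)$.

Conversely, transfer an unfounded set for either program to the members of $\mathbb W$ with the corresponding restrictions. The heads of the other program do not meet its sets $X$, so the result is unfounded for $\Pi$. ∎

*Proof of Proposition 2.* We use a relation $D$ of arity $n+1$, and a relation $P_a$ of the same arity for each atom. A finite structure determines a Kripke model as follows. Its worlds are the tuples $\bar x=(x_0,\dots,x_n)$ in $D$. Two worlds are $\sim_i$-related if they have the same $x_i$, and $a\in T(\bar x)$ iff $P_a\bar x$. The connected components are total situations. Every total situation arises in this way, by letting $x_0$ be a world and $x_i$ its $i$-cell.

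We use two distinct constants 0 and 1. They are eliminated at the end by adding two arguments $z_0,z_1$ to every relation and fixpoint variable, and placing the sentence inside $\exists z_0z_1(Bz_0z_1\wedge z_0\ne z_1\wedge\cdots)$ for a new relation $B$.

Code a type $t$ by a tuple $\bar b$ of $\ell=2|\Phi|$ bits. The axioms

$$\forall\bar x\,(D\bar x\to A\bar x\bar0),\qquad\forall\bar x\bar b\,\Big(A\bar x\bar b\to D\bar x\wedge\bigwedge_{j\le\ell}\big((b_j=0\vee b_j=1)\wedge A\bar x\,\bar b[j:=1]\big)\Big)$$

force $A=D\times\{0,1\}^\ell$. The conditions $t\in\Theta$, $\chi$ and (L1) are quantifier-free formulas of polynomial size.

Call the bits for the formulas $\mathbf C_G\varphi$ with $i\in G$ the *$i$-bits*. Let $\langle i\rangle$ and $[i]$ quantify, existentially and universally, all variables of $\bar x\bar b$ except $x_i$ and the $i$-bits. Let $\langle\equiv_i\rangle$ quantify existentially the bits other than the $i$-bits. All three are guarded by $A\bar x\bar b$. Put

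$$\rho_{G,\varphi}=\Big[\mathrm{LFP}\,Y\bar x\bar b.\;A\bar x\bar b\wedge Z\bar x\bar b\wedge\Big(t(\varphi)=t(\mathbf C_G\varphi)\vee\bigvee_{i\in G}\langle i\rangle Y\bar x\bar b\Big)\Big](\bar x\bar b),$$

$$\lambda_\Theta=\Big[\mathrm{GFP}\,Z\bar x\bar b.\;A\bar x\bar b\wedge t\in\Theta\wedge\text{(L1)}\wedge\bigwedge_i[i]\langle\equiv_i\rangle Z\bar x\bar b\wedge\bigwedge_{\mathbf C_G\varphi\in\Phi}\rho_{G,\varphi}\Big](\bar x\bar b).$$

The last two conjuncts of $\lambda_\Theta$ are (L2) and (L3) for $Z$. So $\lambda_\Theta$ defines the greatest $\Theta$-labelling of each component. By (4), the sentences

$$\forall\bar x\big(D\bar x\to\exists\bar b(A\bar x\bar b\wedge\lambda_{\Theta_g})\big),\qquad\forall\bar x\bar b\Big(A\bar x\bar b\to\big(\lambda_{\Theta_g}\to\bigwedge_at(a)\ne1\big)\Big)$$

say that all components belong to $\mathbb W_g$. Conjoin them with the axioms. For $Q_g(\Theta,\chi)$, add $\exists\bar x\bar b(A\bar x\bar b\wedge\lambda_\Theta\wedge\chi)$. For $Q_g^\emptyset(\Theta)$, add $\exists\bar x(D\bar x\wedge\neg\exists\bar b(A\bar x\bar b\wedge\lambda_\Theta))$. The result has polynomial size, and it has a finite model iff the query holds. ∎

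*Proof of Proposition 3.* Let $g$ be a guess for the program $\Pi$ with values in $\{0,2\}$, and let $Y\subseteq\mathit{At}$. Define *$(g,Y)$-unfounded sets* of a single total situation as in Definition 5, with two changes. In (U1), formulas $\mathbf Kl$ are evaluated by $g$. In (U4), a literal $\mathbf Ka$ qualifies iff $a\in Y$. These sets are closed under unions, so there is a greatest one, $\mathbb S_{g,Y}(\mathcal M)$.

By Theorem 4, $\mathcal M\in\mathbb W_g$ iff $\mathcal M$ satisfies $\Pi^g$ and $\mathbb S_{g,\emptyset}(\mathcal M)$ is empty. Suppose that $\mathbb W_g$ is non-empty and $g$ is correct for it. Then $\mathbb W_g$ fails to be founded iff there is $Y\ne\emptyset$ such that each $a\in Y$ lies in the set $X$ of some pair of $\mathbb S_{g,Y}(\mathcal M)$, for some $\mathcal M\in\mathbb W_g$. Indeed, given a non-empty unfounded set, let $Y$ be the union of its sets $X$. Given $Y$, the union of all $\mathbb S_{g,Y}(\mathcal M)$ with $\mathcal M\in\mathbb W_g$ is unfounded and non-empty.

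So exponentially many questions of the following kinds suffice:

- Is $\mathbb W_g$ non-empty?
- Is the objective literal $l$ false at some world of $\mathbb W_g$?
- Is there $\mathcal M\in\mathbb W_g$ such that $a$ occurs in $\mathbb S_{g,Y}(\mathcal M)$?

Represent worlds by $D$ and $P_a$ as above. Now let $\langle i\rangle$ quantify the variables of $\bar x$ other than $x_i$, with guard $D\bar x$. The formula

$$\langle G\rangle\psi=\Big[\mathrm{LFP}\,V\bar x.\;D\bar x\wedge\Big(\psi\vee\bigvee_{i\in G}\langle i\rangle V\bar x\Big)\Big](\bar x)$$

says that $\psi$ holds somewhere in the $\sim_G$-class of $\bar x$. With it, the truth of any literal or rule of $\Pi^g$ can be expressed.

Use unary relations $I_a$ to let a single element $y$ code the set $X_y=\{a:I_ay\}$. Let $A\bar xy$ mean that $y$ is attached to the world $\bar x$. With a new relation $F$, require $\forall\bar x(D\bar x\to\exists y\,A\bar xy)$ and

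$$\forall\bar xy\Big(A\bar xy\to D\bar x\wedge\bigwedge_a\exists y'\big(F\bar xyy'\wedge A\bar xy'\wedge X_{y'}=X_y\mathbin{\triangle}\{a\}\big)\Big),$$

where $\triangle$ is symmetric difference. Then every subset of $\mathit{At}$ has a code attached to every world, and every finite Kripke model can be expanded to satisfy these axioms.

The sets $\mathbb S_{g,Y}$ are defined by a greatest fixpoint in a variable $Z\bar xy$. Its body states $A\bar xy$, $\emptyset\ne X_y\subseteq T(\bar x)$, and the disjunction of (U1)–(U4) for each rule whose head meets $X_y$. Here (U4) for $\mathbf C_Ga$ is written $\langle G\rangle\exists y(A\bar xy\wedge I_ay\wedge Z\bar xy)$.

As in Proposition 2, each question is now expressed by the axioms, a sentence saying that all components are in $\mathbb W_g$, and an existential sentence. The size is polynomial and the width is at most $n+3$, so Theorem 2 gives the bound. ∎

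The lower bound for theories needs one more lemma. Let $P$ and $Q$ be disjoint sets of atoms. Let $\alpha$ be a formula over $P$ and $\beta$ a formula over $P\cup Q$, both with operators among the $\mathbf K_i$. A *homomorphism* between total situations is a map that preserves each $\sim_i$ and the truth values of the atoms in $P$.

Take a new atom $w$. Obtain $\beta^w$ from $\beta$ by replacing, from the inside out, each subformula $\psi$ that is an atom, $\bot$ or of the form $\mathbf K_i\psi'$ by $\psi\vee w$. Put

$$\Gamma(\alpha,\beta)=\{p\vee\neg p:p\in P\}\cup\{w\to q:q\in Q\}\cup\{\neg\neg\alpha,\;\neg\neg w,\;\beta^w\}.$$

**Lemma 4.** *$\Gamma(\alpha,\beta)$ has a FEEL-model iff there is a total model $\mathcal M$ of $\alpha$ over $P$ such that no total model $\mathcal N$ of $\beta$ has a homomorphism to $\mathcal M$.*

*Proof.* The total models of $\Gamma(\alpha,\beta)$ are the situations $\mathcal M^+$ obtained from a total model $\mathcal M$ of $\alpha$ by making $Q\cup\{w\}$ true everywhere.

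Let $\mathcal V\preceq\mathcal M^+$, and call a world *active* if $w$ has value 1 there. Then $\mathcal V$ satisfies the formulas other than $\beta^w$ iff the atoms of $P$ never have value 1 and the atoms of $Q$ have value 1 only at active worlds. In that case $\mathcal V$ is non-total iff it has an active world.

Let $\mathcal V^\circ$ be the classical Kripke model on the active worlds, with the induced relations and the valuation $H$. By induction, for each subformula $\psi$ of $\beta$, the formula $\psi^w$ has value 2 at inactive worlds. At an active world, it has value 2 if $\psi$ is true there in $\mathcal V^\circ$, and value 1 otherwise. So if $\mathcal V$ is a non-total model, any component of $\mathcal V^\circ$ is a model of $\beta$ with a homomorphism to $\mathcal M$.

Conversely, let $f:\mathcal N\to\mathcal M$ be a homomorphism from a total model of $\beta$. Let $\mathcal V$ be the product of $\mathcal M^+$ and $\mathcal N$, with $T$ taken from $\mathcal M^+$. At each world $(f(u),u)$, let $H$ be the valuation of $u$ in $\mathcal N$. Elsewhere, let $H=T$. Then $\mathcal V^\circ$ is isomorphic to $\mathcal N$, so $\mathcal V\preceq\mathcal M^+$ is a non-total model. ∎

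*Proof of Proposition 4.* We use alternating machines with a circular binary tape, initially filled with zeros, whose head moves one cell to the right at every step. In state $q$, reading $r$, the machine has a set $\delta(q,r)$ of transitions $(q',r')$, each giving the next state and the bit written. With no transition available, a universal state accepts and an existential state rejects. All runs from the initial configuration are assumed to be finite.

Acceptance is 2ExpTime-hard for tape length $2^m$ with $m\ge1$ given in unary, and ExpTime-hard when the length itself is given in unary. This follows from AExpSpace = 2ExpTime and APSpace = ExpTime (Chandra et al. 1981). One writes the input from the finite control, codes symbols by blocks of bits, and simulates each step of an ordinary halting machine by a sweep round the tape.

*Trees with two agents.* Take an atom $e$. Write $s\rightsquigarrow s'$ if $e$ holds at $s$ but not at $s'$ and $s\sim_1s'$, or $e$ holds at $s'$ but not at $s$ and $s\sim_2s'$. Homomorphisms preserve this relation when $e\in P$. The formulas

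$$\Diamond\psi=(e\wedge\neg\mathbf K_1\neg(\neg e\wedge\psi))\vee(\neg e\wedge\neg\mathbf K_2\neg(e\wedge\psi)),$$

$$\Diamond^-\psi=(\neg e\wedge\neg\mathbf K_1\neg(e\wedge\psi))\vee(e\wedge\neg\mathbf K_2\neg(\neg e\wedge\psi))$$

say that $\psi$ holds at some successor, and at some predecessor.

Any finite tree becomes a situation in which $\rightsquigarrow$ is the child relation. Make $e$ true at even depth. Let each node form a cell with its children, for agent 1 at even depth and for agent 2 at odd depth. All other cells are singletons. The same construction works with the parities exchanged.

*Theories.* Put $d=2^m-1$. Let $P$ contain $e$, an atom for each state, and atoms $\mathit{root}$, $\mathit{read}$ and $\mathit{wrote}$. The last two stand for the bit under the head and the bit written by the previous step. Let $\alpha$ say that:

- exactly one state holds;
- a world with $\mathit{root}$ has the initial state and $\neg\mathit{wrote}$, and every other world satisfies $\Diamond^-\top$;
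- if the state is $q$ and $\mathit{read}$ is $r$, then $\Diamond(q'\wedge\mathit{wrote}=r')$ holds for some $(q',r')\in\delta(q,r)$ when $q$ is existential, and for all of them when $q$ is universal.

A path $s_0\rightsquigarrow s_1\rightsquigarrow\cdots$ from a root reads the tape correctly iff

$$\mathit{read}(s_j)=0\ \text{ for }j<d,\qquad\qquad\mathit{read}(s_j)=\mathit{wrote}(s_{j-d})\ \text{ for }j\ge d.\tag{5}$$

The formula $\beta$ describes an error. Let $Q$ contain atoms $\mathit{loop}$ and $\mathit{bit}$, and $m$ atoms coding a counter $c\in\{0,\dots,d\}$. Let $\beta$ say that $\mathit{loop}\to\Diamond^-\mathit{loop}$, and that at every world without $\mathit{loop}$:

- (B1) if $c=0$, then $\mathit{bit}\leftrightarrow\mathit{wrote}$;
- (B2) if $c>0$, then $(\mathit{root}\wedge\neg\mathit{bit})\vee\Diamond^-\top$;
- (B3) if $c=d$, then $\mathit{bit}\leftrightarrow\neg\mathit{read}$, and there is no successor;
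- (B4) if $c<d$, then there is a successor, and every successor has the same $\mathit{bit}$ and the counter value $c+1$.

Condition (B4) is written one bit at a time, so $\alpha$ and $\beta$ have polynomial size. Since $\Gamma(\alpha,\beta)$ is local, it suffices to show that the machine accepts iff the condition of Lemma 4 holds.

Suppose that the machine accepts. Let $\mathcal M$ be a finite accepting computation tree, viewed as a situation. It satisfies $\alpha$, and its paths satisfy (5). Suppose that a model $\mathcal N$ of $\beta$ has a homomorphism to $\mathcal M$. No world of $\mathcal N$ has $\mathit{loop}$, since $\mathcal M$ has no infinite backward path.

Start at any world of $\mathcal N$, and move backwards by (B2) and forwards by (B4). This gives a path with constant $\mathit{bit}$ and consecutive counter values ending in $d$. It starts either at $c=0$, or at a root with $c>0$ and $\neg\mathit{bit}$. By (B1) and (B3), its image in $\mathcal M$ violates the second or the first part of (5), respectively. So there is no such $\mathcal N$.

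Conversely, let $\mathcal M$ be as in Lemma 4. It has a root, because otherwise making $\mathit{loop}$ true everywhere would turn it into a model of $\beta$.

Suppose that a path from a root violates (5) at position $j$. If $j\ge d$, take the segment $s_{j-d},\dots,s_j$ and let $\mathit{bit}$ be $\mathit{wrote}(s_{j-d})$. If $j<d$, take $s_0,\dots,s_j$ and let $\mathit{bit}$ be false. View the positions of the segment as a tree with one branch, with the valuation on $P$ taken from $\mathcal M$. Give them consecutive counter values ending in $d$, and make $\mathit{loop}$ false. This is a model of $\beta$ with a homomorphism to $\mathcal M$, a contradiction. So all paths from a root satisfy (5).

Now suppose that the initial configuration is not accepting. Starting at a root, we can follow a run through non-accepting configurations forever. At each step, (5) ensures that $\mathit{read}$ is correct. If the state is existential, $\alpha$ supplies a successor for some transition, and every transition leads to a non-accepting configuration. If it is universal, some transition does so, and $\alpha$ supplies a successor for it. This contradicts the finiteness of runs, so the machine accepts.

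*Programs.* Let the tape length $N$ be given in unary. Store the tape in atoms $p_1,\dots,p_N$, starting from the head. Let $\alpha'$ say that:

- exactly one state holds;
- a root has the initial state and a tape of zeros;
- the transition condition of $\alpha$ holds, with $p_1$ for $\mathit{read}$ and $p_N$ for $\mathit{wrote}$;
- for $j<N$, the value of $p_j$ at every successor is the current value of $p_{j+1}$.

By the arguments just given, the machine accepts iff some total model of $\alpha'$ has a root.

Consider the program $P(\alpha')\cup\{\bot\leftarrow\mathbf K\neg\mathit{root}\}$. Every atom has a choice rule, so all models are total and (W2) is automatic. The only candidate for (W1) is the set of all total models of $P(\alpha')$. It is a world view iff one of its members has a root. ∎
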